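\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cas}{Cas}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\Res}{Res}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}

\title{Gaussian fluctuations of non-commutative random surface growth with a wall, beyond Plancherel increments}
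\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study non-commutative random walks on $U(\so_N)$ with a fixed number of independent increments. Each increment is a character of $SO(N)$ whose highest weight obeys a law of large numbers and a central limit theorem in the sense of moments. We show that the power sum Casimir elements of subalgebras $\so(V)$ are jointly Gaussian as $N\to\infty$, at arbitrary times and for any subspaces $V$ with dimensions proportional to $N$ and convergent overlaps. A single closed formula gives the covariance. For Plancherel increments and nested coordinate subspaces, this recovers the Gaussian field found by Zhou and makes its time-like covariance explicit. When every increment is an irreducible character with highest weight $O(N)$ or a suitably scaled extreme character of $O(\infty)$, the limit theorem extends from even polynomials to even test functions of polynomial growth with a locally square integrable derivative. This rests on a non-asymptotic variance inequality for tensor products and restrictions of representations.
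\end{abstract}

\section{Introduction}

Characters of large classical groups are a source of solvable growth models in $2+1$ dimensions. For the unitary groups, Borodin and Ferrari \cite{BF} built an interlacing particle system in the anisotropic KPZ class, and proved that its height function has Gaussian free field fluctuations along space-like paths. Borodin and Bufetov \cite{BB} then showed that, in the one-sided Plancherel representations of $U(\infty)$, the Casimir elements of overlapping coordinate subgroups are asymptotically jointly Gaussian, although they do not commute. Kuan \cite{Ku2} brought time into this picture through a quantum random walk in the sense of Biane \cite{Bi}, and obtained a Gaussian field that is also defined along time-like paths.

The orthogonal groups lead to the growth model with a reflecting wall of Borodin and Kuan \cite{BK}, whose fluctuations at a fixed time were found in \cite{Ku1}. Zhou \cite{Zh} constructed the corresponding walk on $U(\so_N)$. The main result there, \cite[Theorem 5.1]{Zh}, is a Gaussian limit for the Casimir elements of this walk. It concerns Plancherel increments, one nested chain of subalgebras and polynomial test functions. Its covariance has two cases, and the time-like case involves coefficients that must be obtained from a linear system in each degree.

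In this paper we weaken each of these assumptions. We show in Theorem \ref{thm:main} that the Gaussian limit holds for any fixed number of increments, provided that each increment by itself satisfies a law of large numbers and a central limit theorem in the sense of moments. This includes every sequence of irreducible representations whose scaled highest weights converge in moments. The subalgebras $\so(V_i)$ may come from any subspaces of dimension proportional to $N$ whose overlaps converge, and each observable may use any subset of the increments. For Plancherel increments, the effect on the covariance is to replace the kernel $(v-u)^{-2}$ of \cite{Zh} by
\[
\frac{1}{(v-u)^2}-\frac{F_{ij}'(v)F_{ij}'(u)}{(F_{ij}(v)-F_{ij}(u))^2},
\]
where the explicit function $F_{ij}$ records the overlap of the two subspaces and the increments common to the two observables. No distinction between space-like and time-like pairs is left. General increments add one more term. The Gaussian limit also holds for traces of words in the generators, which need not be central in any of the subalgebras.

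Theorem \ref{thm:rough} treats test functions with a locally square integrable derivative. This amounts to pairing the height function with $L^2$ functions. Here we assume that each increment is an irreducible character with highest weight $O(N)$, or an extreme character of $O(\infty)$ in the natural scaling. We do not claim that this regularity is optimal. Both theorems are about the non-commutative walk, and we make no assertion about the particle system of \cite{BK} along time-like paths.

The closest results for general characters are those of Bufetov and Gorin. They proved laws of large numbers for all classical groups \cite{BG1}. For the unitary groups they proved central limit theorems for polynomial statistics of classical random signatures \cite{BG2}, and a converse \cite{BG3}. Our Theorem \ref{thm:criterion} is the orthogonal counterpart of their criterion, and we borrow their idea of inverting a linear system in top degree. Xu \cite{Xu} has recently obtained a criterion of this kind for continuous particle systems, using a topological expansion. Asymptotic freeness of the matrices of generators of $\mathfrak{gl}_N$ was proved in \cite{CNS}.

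Our method is to use the Kirillov--Duflo formula \cite{Ki,Du} to turn ordered moments into the moments of a formal matrix model. We expand that model with the ribbon graph techniques of second-order freeness \cite{CMSS,Re}, where a kernel of the above shape is familiar. Passing from polynomials to rougher functions by a Poincar\'e inequality is standard for random matrices, see e.g.\ \cite{AZ}. The work here lies in finding such an inequality for highest weights.

\textbf{Outline of the paper.} Section 2 collects the representation theory that we need and recalls the growth model. Section 3 contains the expansion of the formal matrix model. In section 4 we define the walk and characterize the allowed increments. The main theorems are stated and proved in section 5.

\section{Preliminaries}

Throughout, $L\to\infty$ is the large parameter and $N/L\to\eta_0\in(0,\infty)$. We write $[a^p]f$ for the coefficient of $a^p$ in a formal Laurent series $f$, and $\Res_a f=[a^{-1}]f$.

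\subsection{Representation theory}

Put $J_{ij}=E_{ij}-E_{ji}\in\so_N$. Let $V\subset\R^N$ be a subspace of dimension $d\ge5$, with orthogonal projection $P$, and let $n=\lfloor d/2\rfloor$. The irreducible representations $\cV_\nu$ of $SO(V)$ are labeled by integer vectors with $\nu_1\ge\dots\ge\nu_n\ge0$ for odd $d$, and $\nu_1\ge\dots\ge\nu_{n-1}\ge|\nu_n|$ for even $d$. Adding the half-sum of the positive roots gives the coordinates $l_i=\nu_i+d/2-i$. By Weyl's formula, $\dim\nu$ is proportional to
\begin{equation}\label{eq:dim}
\prod_{i<j}(l_i^2-l_j^2)\quad(d\text{ even}),\qquad \prod_{i<j}(l_i^2-l_j^2)\prod_i l_i\quad(d\text{ odd}).
\end{equation}
In an orthonormal basis of $V$, the quadratic Casimir element $-\sum_{i<j\le d}J_{ij}^2$ acts on $\cV_\nu$ by
\[
\Cas(\nu)=\sum_i\nu_i(\nu_i+d-2i)=\sum_i l_i^2-\text{const}.
\]
This is at least $d-1$ for $\nu\ne0$. It equals $d-1$ on $V_\C$ and $2d-4$ on $\Lambda^2V_\C$. The product $V_\C\otimes\cV_\nu$ is multiplicity free. Its components have highest weights of the form $\mu=\nu+\varepsilon$, where $\varepsilon$ is a weight of $V_\C$, that is, $\pm e_i$ or (for odd $d$) zero. We write $\mu\sim\nu$ when $\cV_\mu$ occurs. This relation is symmetric.

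For an even real function $f$ set
\[
p_f(\nu)=\sum_{i=1}^n f(l_i/L),
\]
and write $p_{2k}$ when $f(x)=x^{2k}$. The Harish-Chandra image of the element $\Phi_{2k}$ of \cite{Zh} is $2L^{2k}p_{2k}$.

For $A\in\so(V)$ let
\[
j_V(A)=\prod_{\alpha>0}\frac{\sinh(\alpha(A)/2)}{\alpha(A)/2},
\]
where the product runs over the positive roots. Kirillov's character formula for compact groups \cite{Ki} states that
\begin{equation}\label{eq:kirillov}
j_V(A)\frac{\chi^\nu(e^A)}{\dim\nu}=\int_{SO(V)}\exp\Big(\tfrac12\Tr(O\,\Xi_\nu O^{-1}A)\Big)\,dO,
\end{equation}
where $\Xi_\nu\in\so(V)_\C$ has eigenvalues $\pm l_i$, together with $0$ if $d$ is odd. Let $\partial$ be the $N\times N$ matrix whose entry $\partial_{ij}$ is the derivative in the direction $J_{ji}$. Thus
\begin{equation}\label{eq:edge}
\partial_{ij}A_{pq}=\delta_{jp}\delta_{iq}-\delta_{ip}\delta_{jq},\qquad \partial_{ij}\tfrac12\Tr(\Xi A)=\Xi_{ij}.
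\end{equation}
The operator $\Tr(P\partial)^{2k}$ differentiates only along $\so(V)$. If $\pi_\nu$ is the representation on $\cV_\nu$, then
\begin{equation}\label{eq:duflo}
\tfrac12L^{-2k}\Tr(P\partial)^{2k}\big[j_V(A)\pi_\nu(e^A)\big]_{A=0}=p_{2k}(\nu)\,\mathrm{Id}.
\end{equation}
Indeed, the left side commutes with $SO(V)$, so it is a scalar, and \eqref{eq:kirillov} gives its normalized trace. This is Duflo's description of the centre \cite{Du}.

Put $g(a)=\log\frac{\sinh(a/2)}{a/2}$. If $a_1,\dots,a_d$ are the eigenvalues of $A$ on $V_\C$, then $\log j_V(A)=\frac12\sum_{p<q}g(a_p+a_q)$. Hence
\begin{equation}\label{eq:logj}
\log j_V(A)=\frac d2\Tr g(A)-\frac14\Tr g(2A)+\sum_{p,q\ge1}g_{pq}\Tr A^{2p}\Tr A^{2q}
\end{equation}
with absolute constants $g_{pq}$. We use \eqref{eq:logj} to define $j_V$ near zero on all of $\so_N$.

A \emph{character} of $SO(N)$ will mean a function $\kappa=\E[\chi^\lambda/\dim\lambda]$, where $\lambda$ is a random highest weight and $\lambda_1$ has finite moments of all orders. Such a function is smooth and may be differentiated under the expectation. The extreme characters of $O(\infty)$ have the multiplicative form \cite{OO,BK}
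\begin{equation}\label{eq:extreme}
\chi^\omega(O)=\prod_j E^\omega\Big(\frac{z_j+z_j^{-1}}2\Big),\qquad E^\omega(1)=1,
\end{equation}
where $z_j^{\pm1}$ are the pairs of eigenvalues of $O\in SO(N)$ and $E^\omega$ is analytic near $[-1,1]$.

\subsection{Random surface growth with a wall}

In the model of \cite{BK}, level $d-1$ carries $\lfloor d/2\rfloor$ particles on a half-line, and consecutive levels interlace. The particles jump in both directions at rate $\frac12$. They are blocked by lower levels, push higher levels and are reflected at the wall. From the packed initial state, level $d-1$ at time $t$ has the law of $(2|l_i|)_i$, where $\nu$ is the random highest weight of the Plancherel character
\[
\mathrm{Pl}_t(O)=\exp\big(\tfrac t2\Tr(O-I)\big)
\]
of $SO(d)$ \cite[Theorem 3.12]{BK}. This is \eqref{eq:extreme} with $E^\omega(x)=e^{t(x-1)}$. In terms of the height function $H(x)=\#\{i:|l_i|>x\}$,
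\[
p_f(\nu)=nf(0)+\int_0^\infty f'(x)H(Lx)\,dx .
\]
So the fluctuations of $p_f$ are those of the height function tested against $f'$.

\section{Cumulants of trace operators}

Let $A_1,A_2,\dots$ be finitely many variables in $\so_N$, with derivative matrices $\partial^{(1)},\partial^{(2)},\dots$.

\begin{Definition}
A \emph{trace series} is a formal sum $W$ of terms $\beta\prod_{j=1}^\ell\frac12\Tr w_j$, where $\ell\ge1$, the $w_j$ are non-empty words in the $A_i$, and the coefficients $\beta$ depend on $L$. It is \emph{admissible} if $\beta/L$ converges whenever $\ell=1$, $\beta$ converges whenever $\ell=2$, and $\beta\to0$ whenever $\ell\ge3$. It is \emph{strongly admissible} if, in addition, $\beta=O(L^{2-\ell})$ for every term.
\end{Definition}

Each computation below involves only finitely many terms, so a coefficient only has to be defined for large $L$. A \emph{trace operator} is a differential operator
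\[
\cD=\tfrac12L^{-k}\Tr\big(D_1\partial^{(i_1)}\cdots D_k\partial^{(i_k)}\big),\qquad k\ge1,
\]
where the $D_j$ are real $N\times N$ matrices whose norms are bounded in $L$. Given $\cD_1,\dots,\cD_r$ and $I\subset\{1,\dots,r\}$, put $m(I)=\big(\prod_{i\in I}\cD_i\big)e^W|_{A=0}$. Cumulants are defined by
\begin{equation}\label{eq:cumulant}
m(I)=\sum_{\text{set partitions }\sigma\text{ of }I}\ \prod_{J\in\sigma}\cC(J),\qquad \cC_r=\cC(\{1,\dots,r\}).
\end{equation}

\begin{Theorem}\label{thm:formal}
Let $W$ be admissible.
\begin{enumerate}[(1)]
\item We have $\cC_1=O(L)$, $\cC_2=O(1)$, and $\cC_r\to0$ for $r\ge3$. If $W$ is strongly admissible, then $\cC_r=O(L^{2-r})$. If $L^{-1}\Tr$ of every product of the matrices $D_j$ and their transposes converges, then so do $\cC_1/L$ and $\cC_2$.

\item Let $\cD_i=\frac12L^{-2k_i}\Tr(P_i\partial^{(i)})^{2k_i}$ for $i=1,2$, where the $P_i$ are orthogonal projections with $L^{-1}\Tr P_i\to\eta_i>0$ and $L^{-1}\Tr P_1P_2\to\eta_{12}$. Write the limit of $L^{-1}$ times the one-trace part of $W$ as $\frac12\Tr\cW(A_1,A_2)$. Assume that $\cW$ is invariant under the map that reverses each word $w$ and multiplies it by $(-1)^{|w|}$.

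For $p,q\ge1$, let $K_{pq}$ be the sum of the coefficients in $\cW$ of the cyclic rotations of $A_1^pA_2^q$. Let $B_{pq}$ be the limiting coefficient of $\frac12\Tr A_1^p\cdot\frac12\Tr A_2^q$ in $W$ if $p$ and $q$ are even, and zero otherwise. Put $K=\sum K_{pq}a^pb^q$, $B=\sum B_{pq}a^pb^q$ and
\[
x_1(a)=\frac{\eta_1}a+\frac{d}{da}\cW(a,0),\qquad x_2(b)=\frac{\eta_2}b+\frac d{db}\cW(0,b),\qquad \gamma=\frac{\eta_{12}}{\eta_1\eta_2}.
\]
Then
\begin{align}
\lim\frac{\cC_1}{L}&=\frac1{2(2k_1+1)}\Res_a x_1(a)^{2k_1+1},\label{eq:formalmean}\\
\lim\cC_2&=\Res_a\Res_b\ x_1(a)^{2k_1}x_2(b)^{2k_2}\,\partial_a\partial_b\Big(\frac14B-\frac12\log(1-\gamma K)\Big).\label{eq:formalcov}
\end{align}
\end{enumerate}
\end{Theorem}

Part (1) is proved in section 3.1, and part (2) in sections 3.2 and 3.3.

\subsection{Ribbon graph expansion}

Let $e$ be the total number of derivatives in $\cD_1,\dots,\cD_r$. By the Fa\`a di Bruno formula, $m(\{1,\dots,r\})$ is a sum over the following choices:
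\begin{itemize}
\item a partition of the $e$ derivatives into \emph{blocks};
\item for each block, a term of $W$ and a bijection from the block to the letters of that term which respects the variables;
\item for each derivative, one of the two summands in \eqref{eq:edge}.
\end{itemize}
Draw a black disc for each $\cD_i$ and a white disc for each trace in the chosen terms. Join each derivative to its letter by a ribbon. The ribbon is untwisted for the first summand of \eqref{eq:edge}. For the second it is twisted and carries a sign $-1$. After the matrix indices are summed, each boundary component, or face, gives the trace of a product of matrices $D_j$ and $D_j^T$. Such a trace is $O(L)$. The weight factorizes over groups of operators that share no block. Therefore $\cC_r$ is the sum over those diagrams in which the blocks link all $r$ operators.

Consider such a diagram. Let $c$ be the number of components of its ribbon graph, $\varphi$ the number of faces, and $\ell_b$ the number of traces in the term chosen for the block $b$. Every component contains a black disc, so $c\le r$. The blocks link the components, so $\sum_b(\ell_b-1)\ge c-1$. The Euler characteristic is $\chi=r+\sum_b\ell_b-e+\varphi\le2c$, with equality exactly when every component is a sphere. The weight of the diagram is
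\begin{equation}\label{eq:weight}
O\Big(L^{\varphi-e}\prod_b|\beta_b|\Big)=O\Big(L^{\chi-r}\prod_{b:\,\ell_b\ge2}|\beta_b|L^{-\ell_b}\Big).
\end{equation}
If $W$ is strongly admissible, this is $O(L^{2c-r-2(c-1)})=O(L^{2-r})$.

In general, let $q$ be the number of blocks with $\ell_b\ge2$. If $q=0$, then $c=1$ and the weight is $O(L^{2-r})$. If $q\ge1$, the power of $L$ in \eqref{eq:weight} is at most $c-r+1-q\le0$. It is zero only if $c=r$, all components are spheres, $q=1$, and the exceptional block has exactly $r$ traces. For $r\ge3$ the coefficient of that block tends to zero. This proves the bounds in (1).

The same count identifies the leading diagrams. For $r=1$ they are spheres in which every block has one trace. For $r=2$ they are of two types:
\begin{enumerate}[(A)]
\item one sphere, in which every block has one trace;
\item two spheres linked by one block with two traces, all other blocks having one trace.
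\end{enumerate}
Under the last assumption of (1) their normalized weights converge. This completes the proof of (1).

\subsection{Calculating the mean}

We first remove the twists. To \emph{flip} a disc is to reverse the order of its ribbons and to change the twist of each of them. This does not change the surface. It also preserves the limiting weight, by the symmetry of $\cW$ and because the black discs, and the two linked discs in type (B), have even degree.

Label the discs of a sphere, and let $z$ be their number. Exactly two of the $2^z$ combinations of flips make all ribbons untwisted, one for each orientation. So the sum over spheres is $2^{z-1}$ times the sum over untwisted spheres. Every disc carries a factor $\frac12$. We may therefore drop these factors, sum over untwisted spheres only, and multiply by $\frac12$ for each sphere.

An untwisted diagram is described by the cyclic orders of the derivatives around the white discs. The weight of a white disc is the sum, over its starting points, of the coefficient of the word read from that point. For a disc with the word $A_1^p$ this weight is $\zeta_p=p[a^p]\cW(a,0)$, so that $x_1=\eta_1/a+\sum_p\zeta_pa^{p-1}$.

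Untwisted spheres with one black disc of degree $k$ correspond to non-crossing partitions of $k$ points. A partition with $s$ parts has $k+1-s$ faces, each of weight $\eta_1$. By Kreweras' formula \cite{Kr}, the number of non-crossing partitions with $s_p$ parts of size $p$ is $k!/\big((k+1-s)!\prod_ps_p!\big)$. By the multinomial theorem the total weight is $\frac1{k+1}\Res_ax_1^{k+1}$. This gives \eqref{eq:formalmean}.

Now mark one white disc of degree $p$, give it weight $1$, and choose one of its ribbons as a root. This amounts to applying $p\,\partial/\partial\zeta_p$. For $k=2k_1$, the total weight of these \emph{rooted} spheres is thus
\begin{equation}\label{eq:rooted}
\mathsf r_1(p)=p\,[a^{-p}]\,x_1(a)^{2k_1}.
\end{equation}
Define $\mathsf r_2(q)$ in the same way.

\subsection{Calculating the covariance}

The diagrams of type (B) contribute $\frac14\sum_{p,q}B_{pq}\mathsf r_1(p)\mathsf r_2(q)$, which is the first term of \eqref{eq:formalcov}.

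Take an untwisted diagram of type (A). Call a white disc \emph{mixed} if it is joined to both black discs, and let $s\ge1$ be the number of mixed discs. The word of a mixed disc is a rotation of some $A_1^pA_2^q$. Otherwise four of its ribbons would alternate between the two black discs, and would form two closed curves on the sphere which cross exactly once.

Split each mixed disc into an $A_1$ half and an $A_2$ half, joined by a new edge. Deleting the $s$ new edges leaves two connected graphs, so these edges form a minimal cut. By planar duality, there is a simple closed curve which crosses each of them once and passes through $s$ distinct faces. The boundary of each of these faces consists of one stretch on either side of the curve. Such a face therefore gives $\Tr P_1P_2$, and has weight $\eta_{12}$. Every other face has weight $\eta_1$ or $\eta_2$.

Choose one of the $s$ mixed discs as the first, and cut along the curve. On each side, collapse the curve together with the $s$ half-discs into one marked white disc. Root it at the first ribbon of the first half-disc. We obtain two rooted spheres, with marked degrees $p_1+\dots+p_s$ and $q_1+\dots+q_s$, and the list $(p_1,q_1),\dots,(p_s,q_s)$. These data can be glued back in exactly one way, so this is a bijection. Cutting replaces each of $s$ faces of weight $\eta_{12}$ by two faces of weights $\eta_1$ and $\eta_2$. Hence type (A) contributes
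\[
\frac12\sum_{s\ge1}\frac{\gamma^s}s\sum_{p,q}\mathsf r_1(p)\,\mathsf r_2(q)\,[a^pb^q]K^s .
\]
By \eqref{eq:rooted} this is the second term of \eqref{eq:formalcov}. Theorem \ref{thm:formal} is proved.

\section{Non-commutative random walk on $U(\so_N)$}

Fix $m$. Let $\kappa_1,\dots,\kappa_m$ be characters of $SO(N)$, the \emph{increments}, and let $\lambda^1,\dots,\lambda^m$ be their random highest weights, taken independent. Our observables are operators $Y$ on the random space
\[
\cH=\cV_{\lambda^1}\otimes\dots\otimes\cV_{\lambda^m},
\]
and the state is $\langle Y\rangle=\E\tr Y$, where $\tr$ is the normalized trace. This state is tracial, and the norms $\|Y\|_p=\langle|Y|^p\rangle^{1/p}$ satisfy H\"older's inequality. We write $\overline Y=Y-\langle Y\rangle$.

For $S\subset\{1,\dots,m\}$, let $\pi_S$ be the diagonal action of $SO(N)$ on the factors in $S$. The position of the walk after $s$ steps is the homomorphism $\pi_{\{1,\dots,s\}}$ from $U(\so_N)$ to operators on $\cH$. We consider two kinds of observables.
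\begin{itemize}
\item The operator $\Phi_f(V,S)$ acts by $p_f(\nu)$ on the $\nu$-isotypic component of $\pi_S|_{SO(V)}$. For $f=x^{2k}$ we call it a \emph{Casimir observable} and write $\Phi_{2k}(V,S)$.
\item Let $X^s$ be the matrix with operator entries $X^s_{ij}=\pi_{\{s\}}(J_{ji})$. A \emph{word observable} is $\frac12L^{-k}\Tr(D_1X^{s_1}\cdots D_kX^{s_k})$, where the $D_j$ are real matrices of bounded norm and $\Tr$ is the sum of the $N$ diagonal entries.
\end{itemize}
Cumulants of observables $Y_1,\dots,Y_r$ are defined by \eqref{eq:cumulant}, with $m(I)=\langle\prod_{i\in I}Y_i\rangle$ and the factors in increasing order.

\begin{Proposition}\label{prop:generating}
Let $Y_i=\Phi_{2k_i}(V_i,S_i)$, let $P_i$ be the projection onto $V_i$, and put
\begin{equation}\label{eq:W}
\cD_i=\tfrac12L^{-2k_i}\Tr(P_i\partial^{(i)})^{2k_i},\qquad
W=\sum_{i}\log j_{V_i}(A_i)+\sum_{s=1}^m\log\kappa_s\Big(\prod_{i:\,s\in S_i}e^{A_i}\Big),
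\end{equation}
with the product in increasing order. Then $\langle\prod_{i\in I}Y_i\rangle=\big(\prod_{i\in I}\cD_i\big)e^W|_{A=0}$ for every $I$.

The same holds if some $Y_i$ are word observables. In that case each letter $X^s$ receives its own variable, with the set $\{s\}$ and with no factor $j_V$. The variables are ordered as in the product $Y_1\cdots Y_r$, and $\cD_i$ is obtained by replacing each letter by its derivative matrix.
\end{Proposition}

\begin{proof}
By \eqref{eq:duflo}, $Y_i=\cD_i[j_{V_i}(A_i)\pi_{S_i}(e^{A_i})]_{A_i=0}$. Likewise $X^s_{ij}=\partial_{ij}\pi_{\{s\}}(e^A)|_{A=0}$. Multiply these identities in order. Normalized traces factorize over tensor products, and the $\lambda^s$ are independent, so
\[
\Big\langle\prod_i\pi_{S_i}(e^{A_i})\Big\rangle=\prod_s\kappa_s\Big(\prod_{i:\,s\in S_i}e^{A_i}\Big).
\]
Omitting an observable corresponds to setting its variables to zero.
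\end{proof}

We now specify the increments that are allowed.

\begin{Definition}
A sequence $\kappa$ of characters of $SO(N)$ is \emph{regular} if its random highest weight $\lambda$ has the following properties. The means $L^{-1}\E p_{2k}(\lambda)$ converge, the covariances of the $p_{2k}(\lambda)$ converge, and their joint cumulants of order at least $3$ tend to zero. It is \emph{strongly regular} if, in addition, the joint cumulants of each order $r$ are $O(L^{2-r})$.
\end{Definition}

In degrees below $\lfloor N/2\rfloor$, the invariant polynomials on $\so_N$ are freely generated by the $\Tr A^{2k}$. So in those degrees there is a unique Taylor expansion over partitions $\rho$,
\begin{equation}\label{eq:taylor}
\log\kappa(e^A)=\sum_\rho\beta_\rho\prod_{j=1}^{\ell(\rho)}\tfrac12\Tr A^{2\rho_j}.
\end{equation}

\begin{Theorem}\label{thm:criterion}
The sequence $\kappa$ is regular if and only if \eqref{eq:taylor} is admissible. It is strongly regular if and only if \eqref{eq:taylor} is strongly admissible.
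\end{Theorem}

\begin{proof}
The series \eqref{eq:logj} with $V=\R^N$ is strongly admissible. We may therefore replace \eqref{eq:taylor} by $W=\log j_{\R^N}(A)+\log\kappa(e^A)$, whose coefficients we call $w_\rho$. By \eqref{eq:kirillov}, the joint moments of the $p_{2k}(\lambda)$ are obtained by applying the operators $\frac12L^{-2k}\Tr\partial^{2k}$ to $e^W$. So Theorem \ref{thm:formal}(1) gives both ``if'' statements.

For the converse we use induction on $k=|\rho|$. Let $\cC_\rho$ be the joint cumulant of $p_{2\rho_1},p_{2\rho_2},\dots$. Separating the diagrams with only one block gives
\begin{equation}\label{eq:system}
\sum_{|\sigma|=k}M_{\rho\sigma}w_\sigma=\cC_\rho-\cC'_\rho .
\end{equation}
Here $\cC'_\rho$ is the same cumulant computed from the terms of $W$ of degree less than $2k$. By the induction hypothesis and Theorem \ref{thm:formal}(1), $\cC'_\rho$ has the asymptotics that we assume for $\cC_\rho$. Hence so does the right side of \eqref{eq:system}.

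The entry $M_{\rho\sigma}$ is a fixed linear combination of terms $N^\varphi L^{-2k}$, coming from ribbon graphs with $2k$ ribbons, $\ell(\rho)$ black discs and $\ell(\sigma)$ white discs. Such a graph has at most $\min(\ell(\rho),\ell(\sigma))$ components. Euler's formula gives $\varphi\le2k-|\ell(\rho)-\ell(\sigma)|$.

Every face runs along at least two ribbon sides, so $\varphi=2k$ exactly when all faces are bigons. In that case, neighboring ribbons of a black disc are also neighbors on a white disc and have the same twist. Thus each black disc is paired with a white disc of the same even degree. It follows that $\rho=\sigma$ and that the sign is positive. Such graphs exist for every $\rho$. Consequently $M_{\rho\rho}$ has a positive limit, while for $\rho\ne\sigma$ the product $LM_{\rho\sigma}$ converges and $M_{\rho\sigma}=O(L^{-|\ell(\rho)-\ell(\sigma)|})$.

In \eqref{eq:system}, divide the equation indexed by the one-part partition $(k)$ by $L$, and take $w_{(k)}/L$ as an unknown in place of $w_{(k)}$. The new matrix converges. Its limit has a positive diagonal, and its only other non-zero entries are in positions $(\rho,(k))$ with $\ell(\rho)=2$. So the limit is invertible and the unknowns converge. The rows with $\ell(\rho)\ge3$ show that $w_\rho\to0$ for these $\rho$.

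In the strongly regular case, use the unknowns $L^{\ell(\sigma)-2}w_\sigma$ and multiply row $\rho$ by $L^{\ell(\rho)-2}$. The right side is then bounded. The matrix $(L^{\ell(\rho)-\ell(\sigma)}M_{\rho\sigma})$ is bounded, and its determinant $\det M$ has a positive limit. So its inverse is bounded, and $w_\sigma=O(L^{2-\ell(\sigma)})$.
\end{proof}

Let $\kappa$ be regular, and let $\pm a_i$ be the eigenvalues of $A$. The one-trace part of \eqref{eq:taylor}, divided by $L$, converges coefficientwise to $\sum_ih(a_i)$. The two-trace part converges to $\frac12\sum_{i,j}B(a_i,a_j)$, with $B$ symmetric and $B(a,0)=0$. The formal series $h$ and $B$ are even in each variable. Put
\[
v=\cosh a-1,\qquad u=\cosh b-1,
\]
and define formal power series $R$ and $G$ by
\begin{equation}\label{eq:RG}
h'(a)=\coth(a/2)\,R(v),\qquad B(a,b)=G(v,u).
\end{equation}
For a set $S$ of regular increments, $h_S,B_S,R_S,G_S$ denote the sums of these series over $s\in S$.

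\begin{Example}\label{ex:types}
The following sequences are strongly regular.
\begin{enumerate}
\item[(I)] Irreducible characters $\chi^\lambda/\dim\lambda$ such that $\lambda_1=O(L)$ and $L^{-1}p_{2k}(\lambda)$ converges for every $k$. Here $\lambda$ is not random. The bound on $\lambda_1$ is needed only in Theorem \ref{thm:rough}.
\item[(E)] Extreme characters \eqref{eq:extreme} such that $E^{\omega}(1+v)=e^{L\psi_L(v)}$, where the functions $\psi_L$ are holomorphic on a fixed disc around $0$ and converge uniformly there to a function $\psi$. Here \eqref{eq:taylor} has only one-trace terms, $R=v\psi'(v)$ and $G=0$. For $\mathrm{Pl}_{\tau L}$ we get $R=\tau v$.
\end{enumerate}
\end{Example}

\section{Three-dimensional Gaussian fluctuations}

In this section $S_1,\dots,S_r$ are fixed subsets of $\{1,\dots,m\}$, and $V_1,\dots,V_r\subset\R^N$ are subspaces whose orthogonal projections satisfy
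\begin{equation}\label{eq:overlap}
L^{-1}\Tr P_iP_j\to\eta_{ij},\qquad \eta_i:=\eta_{ii}>0 .
\end{equation}
The projections need not commute, and repetitions are allowed. Define
\[
F_i(v)=\frac{v+2}v\Big(\frac{\eta_i}2+R_{S_i}(v)\Big)^2,\qquad
F_{ij}(v)=\frac{v+2}v\Big(\frac{\eta_i\eta_j}2+\eta_{ij}R_{S_i\cap S_j}(v)\Big)^2 .
\]
For a Laurent series $F$ with a simple pole at $0$, put
\begin{equation}\label{eq:kernel}
\mathcal K_F(v,u)=\frac1{(v-u)^2}-\frac{F'(v)F'(u)}{(F(v)-F(u))^2}
=-\partial_v\partial_u\log\frac{uv\,(F(v)-F(u))}{u-v}.
\end{equation}
The second expression shows that $\mathcal K_F$ is a power series in $v$ and $u$. It does not change when $F$ is multiplied by a constant.

\begin{Theorem}\label{thm:main}
Let $\kappa_1,\dots,\kappa_m$ be regular, assume \eqref{eq:overlap}, and let $Y_i=\Phi_{2k_i}(V_i,S_i)$.
\begin{enumerate}[(1)]
\item We have
\begin{equation}\label{eq:mean}
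\lim L^{-1}\langle Y_i\rangle=\frac1{2k_i+1}\Res_v F_i(v)^{k_i}\,\frac{\eta_i/2+R_{S_i}(v)}v .
\end{equation}
For all indices $i_1,\dots,i_q$, the moment $\langle\overline Y_{i_1}\cdots\overline Y_{i_q}\rangle$ converges to $\E[\xi_{i_1}\cdots\xi_{i_q}]$, where $(\xi_1,\dots,\xi_r)$ is a centered real Gaussian vector with covariance
\begin{equation}\label{eq:cov}
\E[\xi_i\xi_j]=\Res_v\Res_u\ F_i(v)^{k_i}F_j(u)^{k_j}\Big(\mathcal K_{F_{ij}}(v,u)+\partial_v\partial_uG_{S_i\cap S_j}(v,u)\Big).
\end{equation}
\item Add to the $Y_i$ finitely many word observables, and assume that $L^{-1}\Tr$ of every product of the matrices $P_i$, $D_j$, $D_j^T$ converges. Then all mixed moments of the centered observables converge, and the limits obey Wick's formula with a symmetric covariance.
\item If the increments are strongly regular, then every cumulant of order $q$ of the observables in (1) or (2) is $O(L^{2-q})$.
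\end{enumerate}
\end{Theorem}

Let $Q_{ij}$ be the bilinear form on even polynomials whose value at $(x^{2k_i},x^{2k_j})$ is the right side of \eqref{eq:cov}. Let $\mathcal F$ be the space of even, real, locally absolutely continuous functions $f$ of at most polynomial growth with $f'\in L^2_{\mathrm{loc}}(\R)$.

\begin{Theorem}\label{thm:rough}
Assume \eqref{eq:overlap}, and let each increment be of type (I) or (E) in Example \ref{ex:types}. Then there are constants $C$ and $x_0$ such that
\[
|Q_{ij}(f,\tilde f)|\le C\|f'\|_{L^2[-x_0,x_0]}\|\tilde f'\|_{L^2[-x_0,x_0]},
\]
so that $Q_{ij}$ extends by continuity to $\mathcal F$. For $f_1,\dots,f_r\in\mathcal F$ and $Y_i=\Phi_{f_i}(V_i,S_i)$, we have $\langle\overline Y_i\overline Y_j\rangle\to Q_{ij}(f_i,f_j)$. Moreover, for all real $z_1,\dots,z_r$,
\begin{equation}\label{eq:charfn}
\big\langle e^{\mathrm iz_1\overline Y_1}\cdots e^{\mathrm iz_r\overline Y_r}\big\rangle\longrightarrow\exp\Big(-\frac12\sum_{i,j}z_iz_jQ_{ij}(f_i,f_j)\Big).
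\end{equation}
\end{Theorem}

\begin{Remark}
If the $Y_i$ commute, \eqref{eq:charfn} is ordinary convergence in distribution. This is the case when the $V_i$ are nested and the $S_i$ are equal. So the theorem covers the random component of a tensor product of representations of type (I), its successive restrictions, and the particle system of section 2.2 at a fixed time.
\end{Remark}

\subsection{Gaussian fluctuations for polynomial observables}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In \eqref{eq:W}, write each product of exponentials as $e^{Z_s}$, where $Z_s$ is the Baker--Campbell--Hausdorff series. Each $\Tr Z_s^{2k}$ is a combination of traces of non-empty words, with coefficients independent of $L$. So substituting $Z_s$ into \eqref{eq:taylor} preserves the number of traces in every term. By Theorem \ref{thm:criterion} and \eqref{eq:logj}, $W$ is admissible. It is strongly admissible if the increments are strongly regular.

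A centered moment is the sum \eqref{eq:cumulant} over partitions without singletons. Thus Proposition \ref{prop:generating} and Theorem \ref{thm:formal}(1) prove (2) and (3), the symmetry in (2) coming from traciality. They also reduce (1) to the calculation of the first two cumulants. The limiting covariance in (1) will be real and positive semidefinite, because the $Y_i$ are self-adjoint and the state is tracial.

Take two Casimir observables, possibly equal, and number them $1$ and $2$. Put $h=h_{S_1\cap S_2}$ and $Z=\log(e^{A_1}e^{A_2})$. In the notation of Theorem \ref{thm:formal}(2), $B=B_{S_1\cap S_2}$ and
\[
\cW=\eta_1g(A_1)+\eta_2g(A_2)+h_{S_1\setminus S_2}(A_1)+h_{S_2\setminus S_1}(A_2)+h(Z).
\]
The signed reversal of words sends $Z$ to $\log(e^{-A_2}e^{-A_1})=-Z$. Since $g$ and the series $h_S$ are even, it preserves $\cW$. Let $y_0(a)=\frac12\coth(a/2)=\frac1a+g'(a)$. Then
\[
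x_i(a)=\eta_iy_0(a)+h_{S_i}'(a)=\coth(a/2)\Big(\frac{\eta_i}2+R_{S_i}(v)\Big).
\]
As $\coth^2(a/2)=(v+2)/v$, we get $x_i(a)^2=F_i(v)$.

To find $K$, substitute $A_1=aT_1$ and $A_2=bT_2$, where $T_1,T_2$ are rank one projections in $\C^2$ with $\Tr T_1T_2=\epsilon$. A cyclic word of bidegree $(p,q)$ with $s$ runs of each letter has trace $\epsilon^sa^pb^q$. So $K$ is the coefficient of $\epsilon$ in $\Tr h(Z)$. By linearity we may take $h$ to be a polynomial, and $a\ne b$ to be small numbers. The matrix $e^{aT_1}e^{bT_2}$ has determinant $e^{a+b}$ and trace $e^a+e^b+\epsilon(e^a-1)(e^b-1)$. Its eigenvalues are therefore $e^{a+\delta}$ and $e^{b-\delta}$, with
\[
\delta=\epsilon\,\frac{(e^a-1)(e^b-1)}{e^a-e^b}+O(\epsilon^2)=-\frac{\epsilon}{y_0(a)-y_0(b)}+O(\epsilon^2).
\]
It follows that
\[
K(a,b)=-\frac{h'(a)-h'(b)}{y_0(a)-y_0(b)},\qquad 1-\gamma K(a,b)=\frac{y(a)-y(b)}{y_0(a)-y_0(b)},\qquad y=y_0+\gamma h'.
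\]

Since $x_2^{2k_2}$ is even, we may average $\log(1-\gamma K)$ in \eqref{eq:formalcov} over $b\mapsto\pm b$. The functions $y$ and $y_0$ are odd, and
\[
y(a)^2=\frac{F_{12}(v)}{(\eta_1\eta_2)^2},\qquad y_0(a)^2=\frac14+\frac1{2v}.
\]
So, up to an additive constant, the bracket in \eqref{eq:formalcov} becomes
\[
\frac14\Big(G_{S_1\cap S_2}(v,u)-\log\frac{uv\,(F_{12}(v)-F_{12}(u))}{u-v}\Big).
\]
The function $v(a)$ has a double zero at $0$, so $\Res_a\phi(v(a))v'(a)=2\Res_v\phi(v)$ for any Laurent series $\phi$. Using this in both variables cancels the factor $\frac14$ and gives \eqref{eq:cov}. In the same way, \eqref{eq:mean} follows from \eqref{eq:formalmean} and the identity $\coth(a/2)=v'(a)/v$.
\end{proof}

\begin{Example}
Let $\kappa$ be of type (I). Apply Theorem \ref{thm:main} to this increment alone, with $V=\R^N$. Then \eqref{eq:mean} is a triangular system that determines $R$ from the limits of $L^{-1}p_{2k}(\lambda)$. The observables are constants, so \eqref{eq:cov} vanishes in all degrees. The principal parts of the powers of $F=\frac{v+2}v(\frac{\eta_0}2+R)^2$ span all principal parts. Hence
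\[
\partial_v\partial_uG=-\mathcal K_F .
\]
For a tensor product $\cV_\lambda\otimes\cV_\mu$ of two such representations, the kernel in \eqref{eq:cov} is thus the kernel \eqref{eq:kernel} built from $R_1+R_2$, minus those built from $R_1$ and from $R_2$. For $k=1$ the limiting variance is $2\eta_0^2R_1'(0)R_2'(0)$. This agrees with the exact value $4\Cas(\lambda)\Cas(\mu)/(L^4\dim\so_N)$, since $L^{-3}\Cas(\lambda)\to\eta_0^2R_1'(0)/2$ by \eqref{eq:mean}.
\end{Example}

\subsection{Space-like and time-like paths}

\begin{Corollary}\label{cor:plancherel}
Consider the walk whose increment over a time interval of length $t$ is $\mathrm{Pl}_t$. Let $Y_i$ be the Casimir observable of degree $2k_i$ of the coordinate subalgebra $\so_{\lfloor\eta_iL\rfloor+1}$ at time $\tau_iL$, where $\eta_i,\tau_i>0$. Put $F_{\eta,\tau}(v)=(v+2)(\eta/2+\tau v)^2/v$. Then the $\overline Y_i$ converge in moments to a Gaussian vector with
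\begin{equation}\label{eq:plancherel}
\E[\xi_i\xi_j]=-\Res_v\Res_u\ F_{\eta_i,\tau_i}(v)^{k_i}F_{\eta_j,\tau_j}(u)^{k_j}\,\partial_v\partial_u\log\Big(1-2\theta uv\big(1+\theta(u+v+2)\big)\Big),
\end{equation}
where $\theta=\min(\tau_i,\tau_j)/\max(\eta_i,\eta_j)$. For general subspaces satisfying \eqref{eq:overlap}, the same formula holds with $\theta=\min(\tau_i,\tau_j)\,\eta_{ij}/(\eta_i\eta_j)$.
\end{Corollary}

\begin{proof}
Cut the time axis at the times $\tau_iL$ and apply Theorem \ref{thm:main}. Here $G=0$, and $F_{ij}$ is proportional to
\[
F_{1,\theta}(v)=\frac1{2v}+\text{const}+(\theta+2\theta^2)v+\theta^2v^2 .
\]
Insert this into the second expression in \eqref{eq:kernel}.
\end{proof}

Let us compare \eqref{eq:plancherel} with \cite[Theorem 5.1]{Zh}. Assume $\tau_i\le\tau_j$, and write the residues as integrals over small circles.

If $\eta_i\ge\eta_j$, then $F_{ij}$ is proportional to $F_i$. Take $|u|\ll|v|$. The second term of $\mathcal K_{F_i}$, multiplied by $F_i(v)^{k_i}$, expands into total derivatives $F_i(v)^pF_i'(v)$ with $p\ge0$. Only the kernel $(v-u)^{-2}$ remains, and we obtain the space-like formula of \cite{Zh}.

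If $\eta_i<\eta_j$, then $F_{ij}$ is proportional to $F_{\eta_j,\tau_i}$. Since $\mathcal K_{F_{ij}}$ is a power series, we may replace $F_j^{k_j}$ by the polynomial in $F_{\eta_j,\tau_i}$ that has the same principal part. The coefficients of this polynomial are the numbers $c_{k_j,l}$ of \cite{Zh}. The previous argument with $|v|\ll|u|$ now gives the time-like formula.

\begin{Remark}
The theorem in \cite{Zh} is phrased for the conditional expectations $P_{(t_j-t_1)/2}\Phi_{2k_j}$, evaluated at the earliest time $t_1=\tau_1L$. Theorem \ref{thm:main} covers these too. In a mixed moment, let all factors share one increment $\mathrm{Pl}_{t_1}$, and give each factor its own further increment $\mathrm{Pl}_{t_j-t_1}$. The limit is Gaussian, with covariance \eqref{eq:plancherel} for $\theta=\tau_1/\max(\eta_i,\eta_j)$. This is the formula of \cite{Zh} when $\min(\tau_i,\tau_j)=\tau_1$. For the other pairs, that formula should be read as the covariance of the walk itself, as in Corollary \ref{cor:plancherel}. The distinction is already visible for $k=1$, where $P_t\Phi_2-\Phi_2$ is a constant.
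\end{Remark}

\subsection{A variance inequality}

In this subsection $V=\R^d$ with $d\ge5$, and all constants are absolute.

\begin{Proposition}\label{prop:variance}
Let $\nu$ be the random highest weight of $\prod_{s=1}^m\kappa_s|_{SO(d)}$. Assume that each $\kappa_s$ is either a normalized irreducible character of a group $SO(M_s)$ with $M_s\ge d$, or an extreme character of $O(\infty)$. In the first case let $\lambda^s$ be its highest weight. In the second, put $M_s=2d$ and let $\lambda^s$ be the random highest weight of $\kappa_s|_{SO(2d)}$. Then, for every even, real, locally absolutely continuous $f$,
\[
\Var\sum_{i=1}^nf(l_i)\le C\sum_{s=1}^m\frac{\E(\lambda^s_1+M_s)^2}{M_s}\int_\R f'(x)^2\,dx .
\]
\end{Proposition}

Write $y(\nu)=\sum_if(l_i)$. For $\mu\sim\nu$ define the \emph{content}
\[
c(\nu,\mu)=\tfrac12\big(\Cas(\mu)-\Cas(\nu)\big)\in\Lambda:=\tfrac{d+1}2+\mathbb Z .
\]
It equals $\pm l_i+\frac12$ for $\mu=\nu\pm e_i$, and $0$ for $\mu=\nu$. For a given $\nu$, at most two $\mu$ have the same content. Put $\nabla f(x)=f(x+\frac12)-f(x-\frac12)$. Since $f$ is even, $\nabla f$ is odd, and
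\begin{equation}\label{eq:increment}
y(\mu)-y(\nu)=\nabla f(c(\nu,\mu)),\qquad \mathcal E:=\sum_{x\in\Lambda}\nabla f(x)^2\le\int_\R f'(x)^2\,dx .
\end{equation}

\begin{Lemma}\label{lem:dim}
Let $\phi(z)=z/(1+z^2)$ and $\Psi_\nu(x)=\sum_j\big(\phi(x-l_j)+\phi(x+l_j)\big)$. Then $\Psi_\nu$ is odd and $\Psi_\nu'=O(1)$. For $\mu\sim\nu$,
\[
\Psi_\mu-\Psi_\nu=O(1),\qquad\log\frac{\dim\mu}{\dim\nu}=\Psi_\nu(c(\nu,\mu))+O(1).
\]
\end{Lemma}

\begin{proof}
The numbers $\pm l_j$ lie in one coset of $\mathbb Z$, and no value occurs more than twice. The function $\phi$ is odd and bounded, and $|\phi'(z)|\le(1+z^2)^{-1}$. This gives all claims except the last, which is trivial for $\mu=\nu$.

For $\mu=\nu\pm e_i$ with content $c$, the square $l_i^2$ changes from $(c-\frac12)^2$ to $(c+\frac12)^2$. By \eqref{eq:dim}, the logarithm of the ratio of dimensions is $O(1)$ plus the sum of $\log\frac{z+1/2}{z-1/2}$ over $z=c\pm l_j$ with $j\ne i$. Here $z\pm\frac12$ are non-zero integers, so $|z|\ge\frac32$ and each term is $\phi(z)+O(|z|^{-3})$. The errors have a bounded sum, and the two omitted terms of $\Psi_\nu$ are bounded.
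\end{proof}

The ratio $\dim\mu/\dim\nu$ can be of order $d$, and this is the obstacle in the next lemma. We get around it by showing that every transition can be counted from one of its two ends with a bounded ratio.

\begin{Lemma}\label{lem:commutator}
Let $\cH$ be a finite-dimensional unitary representation of $SO(d)$, and let $Y$ act by $y(\nu)$ on its $\nu$-isotypic component. Let $M\ge d$, and let $X_{ij}=-X_{ji}=-X_{ij}^*$, $1\le i,j\le M$, be operators on $\cH$ such that $X=\sum E_{ij}\otimes X_{ij}$ commutes with $SO(d)$ on $\C^M\otimes\cH$. Then
\[
\sum_{i,j}\|[X_{ij},Y]\|_{HS}^2\le C\,\|X\|^2\,\mathcal E\,\dim\cH ,
\]
where $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm.
\end{Lemma}

\begin{proof}
Let $\Pi_\nu$ be the isotypic projections and $m_\nu$ the multiplicities, so that $\sum_\nu m_\nu\dim\nu=\dim\cH$. The left side equals
\begin{equation}\label{eq:dirichlet}
\sum_{\nu\ne\nu'}(y(\nu')-y(\nu))^2\sum_{i,j}\|\Pi_{\nu'}X_{ij}\Pi_\nu\|_{HS}^2 .
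\end{equation}
The entries with $i,j>d$ commute with $SO(d)$ and contribute nothing.

\emph{Entries with exactly one index at most $d$.} By antisymmetry it suffices to treat $j\le d<i$. Let $b(\nu,\nu')$ be the inner sum in \eqref{eq:dirichlet} over these indices. It is the squared Hilbert--Schmidt norm of the block
\[
V_\C\otimes\Pi_\nu\cH\longrightarrow V_\C^\perp\otimes\Pi_{\nu'}\cH
\]
of $X$. This block is equivariant and its target is $\nu'$-isotypic. So it vanishes unless $\nu'\sim\nu$, and its rank is at most $m_\nu\dim\nu'$. Also $b(\nu,\nu')=b(\nu',\nu)$, because $X_{ij}^*=-X_{ij}$. The geometric mean of the two rank bounds gives
\[
b(\nu,\nu')\le\|X\|^2\sqrt{m_\nu\dim\nu'\cdot m_{\nu'}\dim\nu}\le\tfrac12\|X\|^2(m_\nu\dim\nu+m_{\nu'}\dim\nu').
\]
By \eqref{eq:increment}, the contribution to \eqref{eq:dirichlet} is at most $2\|X\|^2\mathcal E\dim\cH$.

\emph{Entries with $i,j\le d$.} The block $V_\C\otimes\Pi_\nu\cH\to V_\C\otimes\Pi_{\nu'}\cH$ of $X$ splits according to the isotypic type $\mu$, which must satisfy $\nu\sim\mu\sim\nu'$. We call such a $\mu$ \emph{intermediate}. Let $e_\mu(\nu,\nu')$ be the squared Hilbert--Schmidt norm of the $\mu$-part of the block. Since $X$ is self-adjoint,
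\begin{equation}\label{eq:mass}
e_\mu(\nu,\nu')=e_\mu(\nu',\nu),\qquad\sum_{\nu'}e_\mu(\nu,\nu')\le\|X\|^2m_\nu\dim\mu .
\end{equation}
Fix $\nu\ne\nu'$ with $e:=\sum_\mu e_\mu(\nu,\nu')>0$, and abbreviate $e_\mu=e_\mu(\nu,\nu')$. We claim that
\begin{equation}\label{eq:young}
\sum_\mu\big(c(\nu,\mu)-c(\mu,\nu')\big)e_\mu=e .
\end{equation}
This is a version of Young's orthogonal form (compare \cite{Na}), and we prove it directly.

Define an equivariant map $T:V_\C\otimes V_\C\otimes\Pi_\nu\cH\to\Pi_{\nu'}\cH$ by $T(e_i\otimes e_j\otimes w)=\Pi_{\nu'}X_{ij}w$. Number the three factors $2,1,0$ from left to right. Their quadratic Casimir operators satisfy
\[
\Cas_{012}=\Cas_{01}+\Cas_{02}+\Cas_{12}-\Cas_0-\Cas_1-\Cas_2 .
\]
Apply the functional $\Tr(T\,\cdot\,T^*)$ to this identity. On $\Cas_{01}$ it takes the value $\sum_\mu\Cas(\mu)e_\mu$. Since $T$ is antisymmetric in the factors $1$ and $2$, it takes the same value on $\Cas_{02}$, and $T\Cas_{12}=(2d-4)T$. Therefore
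\[
\Cas(\nu')\,e=2\sum_\mu\Cas(\mu)e_\mu+\big(2d-4-\Cas(\nu)-2(d-1)\big)e,
\]
which is \eqref{eq:young}.

The non-zero vector $\nu'-\nu$ is a sum $\varepsilon+\varepsilon'$ of two weights of $V_\C$ in only one way, up to order. Let $\mu=\nu+\varepsilon$ be intermediate, and put $a=c(\nu,\mu)$ and $b=c(\mu,\nu')$. The only other possible intermediate is $\mu'=\nu+\varepsilon'$ with $\varepsilon'\ne\varepsilon$. In that case $\varepsilon\perp\varepsilon'$, so $c(\nu,\mu')=b$ and $c(\mu',\nu')=a$. Set $e_{\mu'}=0$ if there is no second intermediate. Then \eqref{eq:young} reads
\[
(a-b)(e_\mu-e_{\mu'})=e_\mu+e_{\mu'} .
\]

Let $x\in\{a,b\}$. There are intermediates $\mu_1,\mu_2$ such that
\[
e_{\mu_1},e_{\mu_2}\ge e/4,\qquad|c(\nu,\mu_1)-x|\le2,\qquad|c(\mu_2,\nu')-x|\le2 .
\]
Indeed, if $|a-b|\ge2$, then both $e_\mu$ and $e_{\mu'}$ are at least $e/4$, and we take $\mu,\mu'$ in the appropriate order. If $|a-b|<2$, we take $\mu_1=\mu_2$ to be an intermediate with the largest $e_\mu$. Since $c(\nu',\mu_2)=-c(\mu_2,\nu')$, Lemma \ref{lem:dim} gives
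\[
\log\frac{\dim\mu_1}{\dim\nu}+\log\frac{\dim\mu_2}{\dim\nu'}=\Psi_\nu(x)+\Psi_\nu(-x)+O(1)=O(1).
\]
So at least one of the two ratios is at most an absolute constant $C_0$.

Put $\Gamma(c)=\sum_{z\in\Lambda,\,|z-c|\le2}\nabla f(z)^2$. This function is even, and $\sum_{c\in\Lambda}\Gamma(c)\le5\mathcal E$. We have shown that
\[
\nabla f(x)^2\,e\le4\,\Gamma(c(\sigma,\tilde\mu))\,e_{\tilde\mu}(\sigma,\sigma')
\]
for some ordering $(\sigma,\sigma')$ of $\{\nu,\nu'\}$ and some intermediate $\tilde\mu$ with $\dim\tilde\mu\le C_0\dim\sigma$. By \eqref{eq:increment}, $(y(\nu')-y(\nu))^2\le2\nabla f(a)^2+2\nabla f(b)^2$. As $\nu$, $\nu'$ and $x$ vary, each triple $(\sigma,\tilde\mu,\sigma')$ is used at most four times. By \eqref{eq:mass}, the contribution to \eqref{eq:dirichlet} is at most
\[
C\sum_\sigma\sum_{\substack{\tilde\mu\sim\sigma\\ \dim\tilde\mu\le C_0\dim\sigma}}\Gamma(c(\sigma,\tilde\mu))\,\|X\|^2m_\sigma\dim\tilde\mu\ \le\ C'\|X\|^2\mathcal E\dim\cH .\qedhere
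\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:variance}]
Suppose first that all the $\kappa_s$ are irreducible. Let $\cH=\bigotimes_s\cV_{\lambda^s}$, with the diagonal action of $SO(d)$, and let $Y$ be as in Lemma \ref{lem:commutator}. Let $\mathsf E_s$ average an operator on $\cH$ over conjugation by $SO(M_s)$ in the $s$-th factor. The $\mathsf E_s$ are commuting orthogonal projections, and by Schur's lemma their product sends $Y$ to $\tr Y$. The Casimir operator of the $s$-th conjugation action is at least $M_s-1$ on the kernel of $\mathsf E_s$. Hence
\begin{equation}\label{eq:poincare}
\Var y(\nu)\le\sum_s\tr|Y-\mathsf E_sY|^2\le\sum_s\frac1{M_s-1}\sum_{i<j\le M_s}\tr\big|[X^s_{ij},Y]\big|^2 .
\end{equation}
On the component $\cV_\mu$ of $\C^{M_s}\otimes\cV_{\lambda^s}$, the operator $X^s$ acts by $\frac12(\Cas(\mu)-\Cas(\lambda^s)-M_s+1)$. So $\|X^s\|\le\lambda_1^s+M_s$, and Lemma \ref{lem:commutator} gives the claim.

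Now let some $\kappa_s$ be extreme characters. Restrict all of these to $SO(M)$ with $M\ge2d$, and condition on their highest weights there. Call these weights $\boldsymbol\lambda_M$. Then \eqref{eq:poincare} bounds the conditional variance, and the terms of the irreducible factors are bounded as before.

For an extreme factor $s$, the quantity $\E\tr|[X^s_{ij},Y]|^2$ is determined by the restrictions of the characters to $SO(V+\R e_i+\R e_j)$ in the factor $s$ and to $SO(V)$ in the others. So it does not depend on $M$. It vanishes for $i,j>d$, and by conjugation invariance it does not depend on $j$ when $i\le d<j$. The expectation of the inner sum in \eqref{eq:poincare} is therefore $\alpha+(M-d)\beta$, with $\alpha,\beta\ge0$ independent of $M$. Lemma \ref{lem:commutator}, applied with $M=2d$, gives
\[
\frac{\alpha+(M-d)\beta}{M-1}\le\frac{\alpha+d\beta}d\le\frac Cd\,\E(\lambda_1^s+2d)^2\,\mathcal E .
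\]
So $\E\Var(y(\nu)\mid\boldsymbol\lambda_M)$ satisfies the required bound for every $M\ge2d$.

It remains to let $M\to\infty$. Let $\kappa$ be an extreme character, let $\lambda$ be its random highest weight for $SO(M)$, and let $O\in SO(d)$. By the functional equation of irreducible characters,
\[
\E\Big|\frac{\chi^\lambda(O)}{\dim\lambda}-\kappa(O)\Big|^2=\int_{SO(M)}\kappa(OUO^{-1}U^{-1})\,dU-\kappa(O)^2 .
\]
The integrand is a bounded continuous function of the upper left $d\times d$ corner of $U$, and this function does not depend on $M$. When the corner vanishes, $O$ and $UO^{-1}U^{-1}$ act on orthogonal subspaces, so the integrand equals $\kappa(O)^2$ by \eqref{eq:extreme}. The corner tends to zero in probability. Hence the right side tends to zero.

Integrating the product of the normalized characters against $\overline{\chi^\nu}$ over $SO(d)$, we find that $\mathbb P(\nu\mid\boldsymbol\lambda_M)\to\mathbb P(\nu)$ in probability for each $\nu$. Finally, apply Fatou's lemma to
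\[
\Var(y(\nu)\mid\boldsymbol\lambda_M)=\frac12\sum_{\nu,\nu'}\mathbb P(\nu\mid\boldsymbol\lambda_M)\,\mathbb P(\nu'\mid\boldsymbol\lambda_M)\,(y(\nu)-y(\nu'))^2 .
\]
This gives $\Var y(\nu)\le\liminf_M\E\Var(y(\nu)\mid\boldsymbol\lambda_M)$, as required.
\end{proof}

\subsection{Gaussian fluctuations for non-smooth test functions}

\begin{Lemma}\label{lem:tail}
Let $\kappa$ be of type (E). There are $\delta,C>0$ such that, for $5\le M\le2N$, the highest weight of $\kappa|_{SO(M)}$ satisfies $\E e^{\delta\lambda_1}\le e^{CL}$.
\end{Lemma}

\begin{proof}
The number $\lambda_1$ is the largest eigenvalue of $\mathrm iJ_{12}$ on $\cV_\lambda$, so it cannot increase under restriction. We may therefore take $M=2N$.

Given $\lambda$, let $w$ be a uniformly chosen eigenvalue of $\mathrm iJ_{12}$ on $\cV_\lambda$, counted with multiplicity. Its characteristic function is $z\mapsto E^\omega(\cos z)$, which is holomorphic on a fixed disc around $0$. So for a small fixed $\delta$ we have $\E e^{2\delta w}=E^\omega(\cosh2\delta)\le e^{CL}$.

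The eigenspace of the eigenvalue $\lambda_1$ contains the $SO(M-2)$-module generated by a highest weight vector. That module has highest weight $(\lambda_2,\dots,\lambda_N)$. By \eqref{eq:dim} and the inequality $x^p/p!\le e^x$,
\[
\frac1{\mathbb P(w=\lambda_1\mid\lambda)}\le\prod_{j=2}^N\frac{l_1^2-l_j^2}{(N-1)^2-(N-j)^2}\le\frac{2\,l_1^{M-2}}{(M-2)!}\le2\delta^{2-M}e^{\delta l_1}.
\]
Since $l_1\le\lambda_1+N$, we obtain $\E e^{\delta\lambda_1}\le2\delta^{2-M}e^{\delta N}\,\E e^{2\delta w}\le e^{C'L}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rough}]
Let $\nu$ be the random highest weight of $\pi_{S_i}|_{SO(V_i)}$. Then $\nu_1\le\sum_s\lambda_1^s$. By independence, Lemma \ref{lem:tail} and the bound on $\lambda_1$ in type (I), we have $\E e^{\delta l_1}\le e^{CL}$. So there is $x_0$ such that
\begin{equation}\label{eq:tail}
\mathbb P(l_1>xL)\le e^{-\delta xL/2}\qquad(x\ge x_0).
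\end{equation}
Lemma \ref{lem:tail} also gives $\E(\lambda_1^s+M_s)^2=O(L^2)$ in Proposition \ref{prop:variance}, where $M_s$ is of order $L$.

For $f\in\mathcal F$, let $f_0$ agree with $f$ on $[-x_0,x_0]$ and equal $f(x_0)$ elsewhere. By \eqref{eq:tail} and the polynomial growth of $f$, the difference $p_f(\nu)-p_{f_0}(\nu)$ tends to zero in $L^2$. Proposition \ref{prop:variance}, applied to $f_0(\cdot/L)$, now yields
\begin{equation}\label{eq:limsup}
\limsup_{L\to\infty}\big\|\overline{\Phi_f(V_i,S_i)}\big\|_2\le C\|f'\|_{L^2[-x_0,x_0]},
\end{equation}
with $C$ independent of $f$. Together with Theorem \ref{thm:main} and the Cauchy--Schwarz inequality, this gives the bound on $Q_{ij}$. Even polynomials are dense in $\mathcal F$ for the seminorm in \eqref{eq:limsup}. So $Q_{ij}$ extends to $\mathcal F$, and the covariances converge by \eqref{eq:limsup}.

Next we prove \eqref{eq:charfn} when the $f_j$ are polynomials. Let $q$ be even, and let $T_q$ be the Taylor polynomial of $e^{\mathrm ix}$ of degree $q-1$. By Theorem \ref{thm:main},
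\[
\limsup_{L\to\infty}\big\|e^{\mathrm iz_j\overline Y_j}-T_q(z_j\overline Y_j)\big\|_r\le\frac{(\E|z_j\xi_j|^{qr})^{1/r}}{q!}.
\]
The right side tends to zero as $q\to\infty$, and it also bounds the corresponding error for $\xi_j$. By H\"older's inequality we may replace every exponential by $T_q$, at a cost that vanishes as $q\to\infty$. Then \eqref{eq:charfn} follows from the convergence of moments.

For general $f_j\in\mathcal F$, choose even polynomials $\tilde f_j$, and let $\tilde Y_j$ be their centered observables. The operators $\overline Y_j$ and $\tilde Y_j$ commute, so
\[
\|e^{\mathrm iz_j\overline Y_j}-e^{\mathrm iz_j\tilde Y_j}\|_2\le|z_j|\,\|\overline Y_j-\tilde Y_j\|_2 .
\]
All factors in \eqref{eq:charfn} are unitary. So replacing the $f_j$ by the $\tilde f_j$ changes the left side by at most $\sum_j|z_j|\,\|\overline Y_j-\tilde Y_j\|_2$. By \eqref{eq:limsup}, the upper limit of this sum can be made arbitrarily small. The right side of \eqref{eq:charfn} is continuous for the same seminorm, and this completes the proof.
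\end{proof}

\end{document}
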